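# ONE SMOOTHING ESTIMATE FOR TWO RANDOM-FEATURE BUDGETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The number of random frequencies needed to estimate a weak diffusion residual depends on the benchmark for the added error. For a periodic signal class, Anonymous (2026) proved that $\Theta(\sqrt{\log n}/\varepsilon^2)$ frequencies are necessary and sufficient when the benchmark is the signal, and $\Theta(n/\varepsilon^2)$ when it is the exact-kernel risk. This paper gives a short proof of both results, with the same proposals and the same uniformity. The proof rests on the fact that Gaussian smoothing preserves the form "Gaussian times periodic". Rolle's theorem then bounds the derivatives of the smoothed signal from below, at every carrier frequency at once. This one estimate controls the target, the data risk, the feature variance and the location of the spectrum. No asymptotic expansion, compactness argument or separate analysis of the data–frequency interaction is needed. The sharp Gaussian width threshold follows from the same estimate.

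## 1 INTRODUCTION

Replacing a kernel by $m$ random Fourier features (Rahimi & Recht, 2007) adds error to a statistic that is already noisy. Anonymous (2026), called the *source paper* below, determines how large $m$ must be for a U-statistic that estimates $q=\mathrm{WSD}^2$ from $n$ observations. Here WSD is a weak, kernel-based form of Schedule Deviation (Pfrommer et al., 2025). The main result is the pair of budgets in Table 1. I give a simpler proof of both.

Table 1: **Both budgets use the same two bounds.** $\Delta\mathcal R$ is the added mean-square error and $\mathcal R_{n,\infty}$ is the exact-kernel risk. The upper bound (13) has a free proposal width $\kappa$. The lower bound (16) has a free carrier range $[1,R]$.

| Requirement | Optimal $m$ | Width $\kappa$ | Range $R$ |
|---|---|---|---|
| $\Delta\mathcal R\le\varepsilon^2q^2$ | $\Theta(\sqrt{\log n}/\varepsilon^2)$ | $\log(en)$ | $\frac12\sqrt{\log(en)}$ |
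| $\Delta\mathcal R\le\varepsilon^2\mathcal R_{n,\infty}$ | $\Theta(n/\varepsilon^2)$ | constant | constant |

The original proof derives large-carrier asymptotics for four objects: the target, a weighted fourth spectral moment, the normalized spectrum and the projection variance. In each case it isolates the first harmonic and shows that the rest is negligible. Bounded carriers need a different argument, based on the Arzelà–Ascoli theorem and Fourier uniqueness. The proof also bounds a data–frequency interaction and gives a separate lower-bound construction for each budget.

I obtain all four objects from one function, the signal smoothed by a Gaussian of variance $v$, by varying $v$. This function is a Gaussian times a periodic function of mean zero, so it vanishes in every period. A function with closely spaced zeros is controlled by its derivatives. That rules out cancellation at small and large carriers alike, whether or not the first harmonic dominates.

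Apart from elementary analysis and probability, the proof uses only Plancherel's theorem and Hoeffding's variance formula. It assumes no result of the source paper. Appendix A contains the complete argument, and Appendix B identifies the steps that are inherited.

## 2 MODEL, STATISTICS, AND RISK CRITERIA

The setting is that of Section 2.2 of the source paper. Its velocity loops enter the theorems only through the law of one observation, so I start from that law.

### 2.1 Periodic signals and signed estimators

Fix $s,\tau,L,a_-,b>0$. Write $\phi_v$ for the $N(0,v)$ density and $\pi_s=\phi_{1/s}$ for the spectral density of the kernel $e^{-(x-y)^2/(2s)}$. Let $\mathcal G$ be any nonempty class of real, $2\pi$-periodic $C^1$ functions with

$$\hat g_0=0,\qquad \|g'\|_\infty\le L,\qquad 2|\hat g_1|\ge a_-,\qquad\text{where }\ \hat g_k=\frac1{2\pi}\int_0^{2\pi}g(y)e^{-iky}\,dy. \tag{1}$$

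Each such $g$ has a zero, so $\|g\|_\infty\le\pi L$. A signal consists of a carrier $r\ge1$ and a profile $g\in\mathcal G$. Put $u(x)=g(rx)/r$. The data are $n\ge2$ iid copies of the row $(X,\Delta)$, where

$$\Delta=u(X)-\xi,\qquad X\sim N(0,1),\quad \xi\sim N(0,\tau^2)\ \text{ independent}.$$

In particular, $\mathbb E[\Delta^2\mid X]\le\sigma^2:=\tau^2+\pi^2L^2$.

The statistic at a single frequency and its mean are

$$U(\omega)=\frac1{n(n-1)}\sum_{i\ne j}\Delta_i\Delta_j\,\omega^2\cos\{\omega(X_i-X_j)\},\qquad z(\omega)=\mathbb EU(\omega)=\omega^2\big|\mathbb E[u(X)e^{i\omega X}]\big|^2. \tag{2}$$

The target is $q=\int z\,\pi_s$. Draw $\omega_1,\dots,\omega_m$ iid from a density $\nu$, independently of the rows, and let $w=\pi_s/\nu$. The exact-kernel and random-feature estimators are

$$U_n=\int U(\omega)\pi_s(\omega)\,d\omega,\qquad U^\nu_{n,m}=\frac1m\sum_{j=1}^m w(\omega_j)U(\omega_j). \tag{3}$$

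These are the source paper's two statistics with their inner products written out.

### 2.2 Admissible proposals and uniform risks

A density $\nu$ is admissible, written $\nu\in\mathfrak N_s$, if $\pi_s\ll\nu$ and $\int\omega^4\pi_s^2/\nu<\infty$. The defensive mixtures (Hesterberg, 1995)

$$\nu_\kappa=\tfrac12\pi_s+\tfrac12\phi_{\kappa/s},\qquad\kappa\ge1,$$

have $w\le2$ and are therefore admissible. Set

$$\mathcal R_{n,\infty}=\mathbb E(U_n-q)^2,\qquad \mathcal R^\nu_{n,m}=\mathbb E(U^\nu_{n,m}-q)^2,\qquad \Delta\mathcal R^\nu_{n,m}=\mathcal R^\nu_{n,m}-\mathcal R_{n,\infty}.$$

Let $\mathcal F_n(b)$ be the set of signals with $q\ge b/n$. One proposal must serve all of them, and it is judged by

$$\mathfrak E_{n,m}(\nu)=\sup_{\mathcal F_n(b)}\frac{\Delta\mathcal R^\nu_{n,m}}{q^2}\qquad\text{or}\qquad \mathfrak D_{n,m}(\nu)=\sup_{\mathcal F_n(b)}\frac{\Delta\mathcal R^\nu_{n,m}}{\mathcal R_{n,\infty}}. \tag{4}$$

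Unless stated otherwise, all constants depend only on $s,\tau,L,a_-,b$. This includes $n_0$ and the constants implicit in $\asymp$. The positive constants $c,C$ may change from line to line.

## 3 TWO BUDGETS FROM ONE ESTIMATE

The following are Theorems 1 and 2 of the source paper. Every exponential scale in their proofs is a value of one function:

$$\delta_v=e^{-\theta(v)r^2},\qquad \theta(v)=\frac v{1+v}.$$

The target has order $\delta_{s/2}$, and the projection variance has order $r^2\delta_s$. The mixture $\nu_\kappa$ corresponds to the smoothing variance

$$v_\kappa=\frac s2-\frac s{4\kappa}\in\Big[\frac s4,\frac s2\Big),$$

and it adds risk at most $C(\sqrt\kappa\,\delta_{v_\kappa}^2+n^{-2})/m$.

**Theorem 1** (Signal-relative budget). *Let $\ell_n=\sqrt{\log(en)}$. Whenever $n\ge n_0$ and $m\ge1$,*

$$\frac{c\ell_n}m\le\inf_{\nu\in\mathfrak N_s}\mathfrak E_{n,m}(\nu)\le\mathfrak E_{n,m}(\nu_{\log(en)})\le\frac{C\ell_n}m. \tag{5}$$

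*Hence, for $0<\varepsilon<1$, the least $m$ at which some admissible proposal gives $\Delta\mathcal R^\nu_{n,m}\le\varepsilon^2q^2$ on all of $\mathcal F_n(b)$ satisfies $\lceil c\ell_n/\varepsilon^2\rceil\le m\le\lceil C\ell_n/\varepsilon^2\rceil$.*

**Where the logarithm enters.** The cutoff $q\ge b/n$ allows carriers up to order $\ell_n$. On that range, the choice $\kappa=\ell_n^2$ brings $v_\kappa$ close enough to $s/2$ that $\delta_{v_\kappa}\asymp q$. Only the factor $\sqrt\kappa=\ell_n$ remains. Conversely, each signal puts half of its spectral mass in a band of bounded length, and this band moves linearly with $r$. Averaged over $r\in[1,R]$, any proposal gives the band mass $O(1/R)$.

**Theorem 2** (Exact-risk budget). *Let $\kappa_s^\star=\max\{1,(s+2)/(2s)\}$. Whenever $n\ge n_0$ and $m\ge1$,*

$$\frac{cn}m\le\inf_{\nu\in\mathfrak N_s}\mathfrak D_{n,m}(\nu)\le\mathfrak D_{n,m}(\nu_{\kappa_s^\star})\le\frac{Cn}m. \tag{6}$$

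*The last inequality remains true when the supremum runs over every $r\ge1$ and $g\in\mathcal G$. For $0<\varepsilon<1$, the least $m$ at which some admissible proposal gives $\mathcal R^\nu_{n,m}\le(1+\varepsilon^2)\mathcal R_{n,\infty}$ on all of $\mathcal F_n(b)$ is $\Theta(n/\varepsilon^2)$. The worst-case ratio $\mathcal R^\nu_{n,m_n}/\mathcal R_{n,\infty}$ can be kept bounded exactly when $m_n=\Omega(n)$, and can be made to tend to one exactly when $m_n/n\to\infty$.*

**The same lower bound serves twice.** With $R$ a large constant, the averaging argument produces a signal of constant size whose added risk is at least $c/m$. Its exact risk is $O(1/n)$, which gives the factor $n$.

## 4 SMOOTHING VARIANCES AND THE CRITICAL WIDTH

**Comparing two exponents.** The upper bound in Theorem 2 comes from the inequality $\delta_{v_\kappa}^2\le\delta_s$. Write $\delta_{v_\kappa}^2=\delta_s^{\rho_\kappa}$, where $\rho_\kappa=2\theta(v_\kappa)/\theta(s)$. Then

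$$\rho_\kappa\ge1\iff v_\kappa\ge\frac s{s+2}\iff\kappa\ge\frac{s+2}{2s}. \tag{7}$$

This explains the value of $\kappa_s^\star$. The same tools show that it is sharp, which is Proposition 1 of the source paper.

**Proposition 1** (Width threshold). *Fix $\kappa\ge1$, and let $\nu$ be $\phi_{\kappa/s}$ or $\nu_\kappa$. Allow constants to depend also on $\kappa$. For $n\ge n_0$ and $m\ge1$,*

$$\mathfrak D_{n,m}(\nu)\asymp\frac{B_\kappa(n)}m,\qquad B_\kappa(n)=\begin{cases}n,&\kappa\ge\kappa_s^\star,\\ n^{2-\rho_\kappa}\{\log(en)\}^{-\rho_\kappa},&\kappa<\kappa_s^\star.\end{cases}$$

*In the second case this order is attained at $r^2=\log(n\log n)/\theta(s)$, where $q\asymp(n\log n)^{-(s+1)/(s+2)}\gg1/n$.*

## 5 DISCUSSION

The proof uses three properties of a periodic profile: mean zero, a bound on its supremum, and a lower bound on its first Fourier coefficient. It never differentiates $g$. For rows distributed as in Section 2.1, the results therefore extend to bounded measurable profiles such as square waves, with $\|g\|_\infty\le\pi L$ in place of the derivative bound. Since no compactness is used, every constant can be computed from the parameters.

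The method gives orders of magnitude, which is what the three statements above assert. It does not give the exact leading constants in the source paper's separate cosine benchmark (its Theorem 3), and I do not reprove that result.

## REFERENCES

Anonymous. Random-feature precision for weak diffusion residuals. Submitted to ICLR 2027, 2026.

Jason Beh and Jérôme Morio. Optimal importance sampling densities for estimating several expectations at once. arXiv:2611.20831, 2026.

James Brink. Inequalities involving $\|f\|_p$ and $\|f^{(n)}\|_q$ for $f$ with $n$ zeros. *Pacific Journal of Mathematics*, 42(2), 1972.

Herman Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23(4):493–507, 1952.

Ikjun Choi and Ilmun Kim. Computational-statistical trade-off in kernel two-sample testing with random Fourier features. arXiv:2407.08976, 2024.

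Tim Hesterberg. Weighted average importance sampling and defensive mixture distributions. *Technometrics*, 37(2):185–194, 1995.

Wassily Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19(3):293–325, 1948.

Yumiharu Nakano. Kernel-based potential mean-field games with unbiased random Fourier U-statistics. arXiv:2605.29371, 2026.

Daniel Pfrommer, Zehao Dou, Christopher Scarvelis, Max Simchowitz, and Ali Jadbabaie. Is your diffusion model actually denoising? In *Advances in Neural Information Processing Systems*, volume 38, 2025.

Ali Rahimi and Benjamin Recht. Random features for large-scale kernel machines. In *Advances in Neural Information Processing Systems*, volume 20, 2007.

Vivekananda Roy and Evangelos Evangelou. Selection of proposal distributions for multiple importance sampling. *Statistica Sinica*, 34(1):27–46, 2024.

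## A PROOFS OF THE BUDGETS

Lemma A.1 reduces the two risks to deterministic integrals. Lemma A.2 is the smoothing estimate, and Lemma A.3 derives the common lower bound from it. The theorems then follow by choosing $\kappa$ and $R$.

### A.1 Reduction of the risks to two integrals

Consider a U-statistic of order two with a symmetric, square-integrable kernel. Let $\zeta_2$ be the variance of the kernel and $\zeta_1\le\zeta_2$ the variance of its conditional mean given one row. By Hoeffding (1948), the statistic has variance $\{4(n-2)\zeta_1+2\zeta_2\}/\{n(n-1)\}$. Hence, for $n\ge2$,

$$\frac{\zeta_1}n+\frac{\zeta_2}{n^2}\ \le\ \text{variance}\ \le\ \frac{4\zeta_1}n+\frac{4\zeta_2}{n^2}. \tag{8}$$

Put $K(x)=\int\omega^2\cos(\omega x)\pi_s(\omega)\,d\omega=-\sqrt{2\pi s}\,\phi_s''(x)$ and $\psi(x)=\mathbb E[u(X)K(x-X)]$. The two integrals are

$$H=\int\psi^2\phi_1,\qquad M_\nu=\int\frac{(z\pi_s)^2}{\nu}.$$

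**Lemma A.1** (Risk comparison). *For every signal, $n\ge2$, $m\ge1$ and $\nu\in\mathfrak N_s$,*

$$\mathcal R_{n,\infty}\asymp\frac Hn+\frac1{n^2},\qquad M_\nu-q^2\ \le\ m\,\Delta\mathcal R^\nu_{n,m}\ \le\ 2M_\nu+\frac{8\sigma^4}{n^2}\int\frac{\omega^4\pi_s^2}\nu. \tag{9}$$

*Proof.* The statistic $U_n$ is unbiased and has kernel $\Delta\Delta'K(X-X')$, where primes denote an independent row. The mean of this kernel given $(X,\Delta)$ is $\Delta\psi(X)$. A variance is at most the second moment and at least the expected conditional variance given $(X,X')$. Therefore

$$\tau^2H\le\zeta_1\le\sigma^2H,\qquad \tau^4\,\mathbb EK(X-X')^2\le\zeta_2\le\sigma^4\,\mathbb EK(X-X')^2.$$

The last expectation is positive and depends only on $s$, so (8) gives the first claim.

The kernel of $U(\omega)$ has absolute value at most $\omega^2|\Delta\Delta'|$, and its mean given $(X,\Delta)$ has square at most $\Delta^2\omega^2z(\omega)$. By (8),

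$$\mathbb EU(\omega)^2\le z^2+\frac{4\sigma^2\omega^2z}n+\frac{4\sigma^4\omega^4}{n^2}=\Big(z+\frac{2\sigma^2\omega^2}n\Big)^2\le2z^2+\frac{8\sigma^4\omega^4}{n^2}.$$

Thus $W=w(\omega_1)U(\omega_1)$ has second moment at most the rightmost expression in (9). That expression is finite because $z\le\sigma^2\omega^2$.

Given the rows, $U^\nu_{n,m}$ is an average of $m$ iid copies of $W$, each with mean $U_n$. So

$$m\,\Delta\mathcal R^\nu_{n,m}=\mathbb E(W-U_n)^2\le\mathbb EW^2.$$

Finally, $\mathbb E[W-U_n\mid\omega_1]=w(\omega_1)z(\omega_1)-q$, and Jensen's inequality gives $\mathbb E(W-U_n)^2\ge M_\nu-q^2$. □

### A.2 The smoothing estimate and its consequences

**Lemma A.2** (Smoothing). *Let $S(v)=\int z(\omega)e^{-v\omega^2}d\omega$. Uniformly in $r\ge1$, $g\in\mathcal G$ and $v\in[s/8,s]$,*

$$S(v)\asymp\delta_v,\qquad \sup_\omega z(\omega)e^{-v\omega^2}\le C\delta_v,\qquad H\asymp r^2\delta_s.$$

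*Proof.* Let $f_v=\phi_v*(u\phi_1)$. Then

$$\Big|\int e^{i\omega x}f_v'(x)\,dx\Big|^2=z(\omega)e^{-v\omega^2},\qquad \psi=-\sqrt{2\pi s}\,f_s''.$$

So $S(v)=2\pi\|f_v'\|_2^2$ by Plancherel's theorem, and the supremum in the lemma is at most $\|f_v'\|_1^2$. Since $\phi_1\le1$, all three claims follow once we show, for $j=1,2$,

$$f_v^{(j)}(x)^2\le Cr^{2j-2}\delta_v\,e^{-|x|},\qquad \int\big(f_v^{(j)}\big)^2\phi_1\ge c\,r^{2j-2}\delta_v. \tag{10}$$

Put $d=1+v$. Completing the square gives $\phi_v(x-y)\phi_1(y)=\phi_d(x)\,\phi_{\theta(v)}(y-x/d)$. Hence

$$f_v=\phi_dP,\qquad P(x)=(\phi_{\theta(v)}*u)(x/d)=\frac1r\sum_{k\ne0}\hat g_k\,\delta_v^{k^2/2}e^{ikrx/d}.$$

*Upper bound.* We have $|\hat g_k|\le\pi L$ and $\delta_v\le e^{-\theta(s/8)}<1$. Termwise differentiation gives $|P^{(l)}|\le Cr^{l-1}\delta_v^{1/2}$ for $l=0,1,2$. Also $|\phi_d^{(l)}(x)|\le Ce^{-|x|/2}$ for these $l$. The product rule and $r\ge1$ give the first half of (10).

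*Lower bound.* The real function $P$ has period $\lambda=2\pi d/r$ and mean zero, so it vanishes at some $x_0\in[0,\lambda]$. Divide $J=[x_0,x_0+\lceil r\rceil\lambda]$ into cells of length $\lambda$. The function $f_v$ vanishes at both ends of each cell. By Rolle's theorem, $f_v'$ also has a zero in each cell.

If a $C^1$ function $F$ has a zero in a cell, then Cauchy–Schwarz gives $\int F^2\le\lambda^2\int(F')^2$ over that cell. Apply this to $f_v$ and to $f_v'$, and sum over the cells:

$$\lambda^{2j}\int_J\big(f_v^{(j)}\big)^2\ \ge\ \int_Jf_v^2\ =\ \int_J\phi_d^2P^2\qquad(j=1,2).$$

The interval $J$ lies in $[0,6\pi(1+s)]$, where $\phi_d\ge c$ and $\phi_1\ge c$. It consists of whole periods and has length at least $2\pi$. Bessel's inequality therefore gives

$$\int_JP^2\ge2\pi|\hat g_1|^2\,\delta_v/r^2\ge c\,\delta_v/r^2.$$

Since $\lambda\le C/r$, the second half of (10) follows. □

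**Target and exact risk.** Since $q=\sqrt{s/(2\pi)}\,S(s/2)$, Lemmas A.1 and A.2 give, for every signal,

$$q\asymp\delta_{s/2},\qquad \mathcal R_{n,\infty}\asymp\frac{r^2\delta_s}n+\frac1{n^2}. \tag{11}$$

**The common upper bound.** Direct substitution shows that

$$\frac{(z\pi_s)^2}{\phi_{\kappa/s}}=\sqrt{\frac{\kappa s}{2\pi}}\,\big(ze^{-v_\kappa\omega^2}\big)^2. \tag{12}$$

Bound one factor $ze^{-v_\kappa\omega^2}$ by its supremum and integrate the other. As $\nu_\kappa\ge\frac12\phi_{\kappa/s}$, Lemma A.2 gives $M_{\nu_\kappa}\le C\sqrt\kappa\,\delta_{v_\kappa}^2$. As $w\le2$, the last integral in (9) is at most $6/s^2$. Thus, for every signal and with $C$ independent of $\kappa\ge1$,

$$m\,\Delta\mathcal R^{\nu_\kappa}_{n,m}\le C\big(\sqrt\kappa\,\delta_{v_\kappa}^2+n^{-2}\big). \tag{13}$$

**The common lower bound.** The function $S$ is a Laplace transform in $\omega^2$. Its order therefore also locates the mass of the probability density $p_v=ze^{-v\omega^2}/S(v)$.

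**Lemma A.3** (Localization and coverage). *There are constants $A>0$ and $R_0>1$ with the following properties. For every signal and every $v\in[s/4,s/2]$, the band*

$$I_{r,v}=\Big\{\omega:\ \Big||\omega|-\frac r{1+v}\Big|\le A\Big\} \tag{14}$$

*satisfies*

$$\int_{I_{r,v}}p_v\ge\tfrac12. \tag{15}$$

*For every $\nu\in\mathfrak N_s$, $g\in\mathcal G$ and $R\ge R_0$, some carrier $r\in[1,R]$ satisfies*

$$m\,\Delta\mathcal R^\nu_{n,m}\ge cRq^2\qquad(n\ge2,\ m\ge1). \tag{16}$$

*Proof.* Let $\omega_0=r/(1+v)$, so that $\omega_0^2=r^2\theta'(v)$. Take $\eta=\pm s/(8r)$, which keeps $v+\eta$ in $[s/8,s]$. Lemma A.2 and Taylor's theorem, with $|\theta''|\le2$, give

$$\int e^{-\eta(\omega^2-\omega_0^2)}p_v=e^{\eta\omega_0^2}\,\frac{S(v+\eta)}{S(v)}\le Ce^{-r^2\{\theta(v+\eta)-\theta(v)-\eta\theta'(v)\}}\le Ce^{r^2\eta^2}=Ce^{s^2/64}.$$

Add the bounds for the two signs and use $|t|\le e^t+e^{-t}$. This gives $\int|\omega^2-\omega_0^2|\,p_v\le Cr$. Since $|\omega^2-\omega_0^2|\ge\omega_0\big||\omega|-\omega_0\big|$, it follows that $\int\big||\omega|-\omega_0\big|\,p_v\le C$. Markov's inequality proves (15).

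Now take $v=s/2$, so that $p_v=z\pi_s/q$. For a fixed $\omega$, the carriers $r$ with $\omega\in I_{r,v}$ lie in an interval of length $A(s+2)$. By Fubini's theorem, $\int_1^R\nu(I_{r,v})\,dr\le A(s+2)$. Hence some $r\in[1,R]$ has $\nu(I_{r,v})\le A(s+2)/(R-1)$. For that $r$, Cauchy–Schwarz and (15) give

$$\frac{M_\nu}{q^2}=\int\frac{p_v^2}\nu\ge\frac1{4\nu(I_{r,v})}\ge\frac{R-1}{4A(s+2)}.$$

By (9), this proves (16) with $R_0=2+8A(s+2)$ and $c=1/\{8A(s+2)\}$. □

### A.3 The signal-relative budget

*Proof of Theorem 1.* On $\mathcal F_n(b)$ we have $n^{-2}\le q^2/b^2$, and (11) gives $r^2\le C\ell_n^2$. Take $\kappa=\ell_n^2$. Since $\theta$ is 1-Lipschitz on $[0,\infty)$,

$$\delta_{v_\kappa}\le\delta_{s/2}\,e^{sr^2/(4\kappa)}\le Cq.$$

So (13) gives $m\,\Delta\mathcal R^{\nu_\kappa}_{n,m}\le C\ell_nq^2$.

For the lower bound, fix $\nu\in\mathfrak N_s$ and any $g\in\mathcal G$, and take $R=\ell_n/2$. By (11) and $\theta<1$, every $r\in[1,R]$ has $q\ge ce^{-R^2}=c(en)^{-1/4}$. For $n\ge n_0$, all these signals lie in $\mathcal F_n(b)$ and $R\ge R_0$. Then (16) gives $\mathfrak E_{n,m}(\nu)\ge c\ell_n/m$.

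This proves (5). Comparing its two ends with $\varepsilon^2$ gives the bounds on the least $m$. □

### A.4 The exact-risk budget and the critical width

*Proof of Theorem 2.* At $\kappa=\kappa_s^\star$, (7) gives $\delta_{v_\kappa}^2\le\delta_s$. By (13) and (11), every $r\ge1$ and $g\in\mathcal G$ satisfy

$$m\,\Delta\mathcal R^{\nu_\kappa}_{n,m}\le C(\delta_s+n^{-2})\le Cn\,\mathcal R_{n,\infty}.$$

For the lower bound, fix $\nu\in\mathfrak N_s$ and apply (16) with $R=R_0$. By (11), the resulting signal has $q\ge c$ and $\mathcal R_{n,\infty}\le C/n$. It lies in $\mathcal F_n(b)$ for $n\ge n_0$, so $\mathfrak D_{n,m}(\nu)\ge cn/m$.

This proves (6). The remaining claims follow because the worst-case risk ratio equals $1+\mathfrak D_{n,m}(\nu)$. □

*Proof of Proposition 1.* Write $\rho=\rho_\kappa$ and $v=v_\kappa$. Since $\pi_s\le\sqrt\kappa\,\phi_{\kappa/s}$, both proposals are comparable to $\phi_{\kappa/s}$ and have bounded weights. Lemma A.2 gives $p_v\le C$, while (15) and Cauchy–Schwarz give $\int p_v^2\ge1/(16A)$. By (12), $M_\nu\asymp S(v)^2\int p_v^2\asymp\delta_s^\rho$. Thus (9) gives

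$$c\,\delta_s^\rho-q^2\le m\,\Delta\mathcal R^\nu_{n,m}\le C(\delta_s^\rho+n^{-2}). \tag{17}$$

If $\kappa\ge\kappa_s^\star$, then $\rho\ge1$. The upper bound follows from (17) and (11), and the lower bound follows from Theorem 2.

If $\kappa<\kappa_s^\star$, then $0<\rho<1$. With $y=nr^2\delta_s$, (11) gives

$$\frac{\delta_s^\rho}{\mathcal R_{n,\infty}}\asymp\frac{n^2\delta_s^\rho}{1+y}=\frac{n^{2-\rho}}{r^{2\rho}}\cdot\frac{y^\rho}{1+y}. \tag{18}$$

When $\delta_s\le n^{-1/2}$, we have $r^2\ge c\log n$, so the last expression is at most $CB_\kappa(n)$. When $\delta_s>n^{-1/2}$, the middle expression is at most $n\delta_s^{\rho-1}\le n^{1+(1-\rho)/2}\le CB_\kappa(n)$. The term $n^{-2}$ in (17) adds only $O(1)$ to the ratio. This proves the upper bound.

For the lower bound, take any $g\in\mathcal G$ and choose $r$ so that $\delta_s=1/(n\log n)$. Then $r^2\asymp\log n$ and $y\asymp1$, so (18) has order $B_\kappa(n)$. By (11), $q\asymp(n\log n)^{-(s+1)/(s+2)}$, and the signal lies in $\mathcal F_n(b)$ for large $n$. Finally, $q^2/\delta_s^\rho\asymp(\delta_{s/2}/\delta_v)^2\to0$ because $v<s/2$. The left side of (17) therefore has order $\delta_s^\rho$, which completes the proof. □

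## B RELATED WORK AND ATTRIBUTION

**The source paper.** The model, the proposals, Theorems 1 and 2, Proposition 1 and the orders in (11) are due to Anonymous (2026), whose proof is the only earlier one I know. I keep several of its elementary steps:

- bounding the data variance below by the contribution of the noise (its Equation (38));
- the Gaussian change of measure in (12);
- applying Cauchy–Schwarz on a spectral band that the proposal undersamples (its Equation (34));
- the ratio (18) behind the width threshold (its Equation (41)).

Its Equation (39) convolves a single harmonic with a Gaussian and is the nearest precursor of the factorization $f_v=\phi_dP$.

**What is replaced.** Estimate (10) takes the place of the asymptotic calculations and the compactness argument in the source paper's Lemmas A.2 and A.3. The two-line bound on $S(v+\eta)/S(v)$ replaces its $L^1$ limit for the normalized spectrum. Inequality (9) replaces its interaction estimates. The second use of (16) replaces its total-variation argument for two spectra.

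**Classical tools.** Bounding a function with zeros by its derivatives is a classical Wirtinger-type inequality; Brink (1972) studies the best constants. The factorization of $f_v$ is the usual formula for conditioning one Gaussian on another. The localization in Lemma A.3 uses the exponential-moment method of Chernoff (1952).

**Random features and proposal design.** Separating frequency error from data error by conditioning is standard. Choi & Kim (2024) and Nakano (2026) analyze the variance of random-feature U-statistics for the maximum mean discrepancy. Roy & Evangelou (2024) and Beh & Morio (2026) study minimax proposals for several targets. The latter show that $K$ disjoint events have optimal worst-case relative variance $K-1$, a discrete analogue of (16). None of these results is used in the proofs above.
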